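Claude

*Autonomous unpublished manuscript*

# THE FILTERING MODEL OF VARIABLE METRIC METHODS: A SHARP INTERPOLATION THEOREM FOR FROBENIUS-LIPSCHITZ HESSIANS

## ABSTRACT

Mitter and Toldalagi modelled the Hessian along a minimizing sequence as the state of a linear system whose noise lies in an ellipsoid. We determine how much this model loses against the class it replaces, the functions whose Hessian is $L$-Lipschitz in the Frobenius norm. We extend the ellipsoid to function values and impose it on all pairs from a finite set in $\mathbb R^n$. Every solution with symmetric Hessians then comes from an actual function with constant $C\sqrt d\,L$, where $d$ is the doubling dimension of the set and $C$ is absolute. For $N\ge2$ points the worst-case loss has exact order $\sqrt{\min(n,\log N)}$. For iterates whose error is at least halved at each step, consecutive pairs suffice and the loss is an absolute constant.

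## 1. INTRODUCTION

Our purpose is to find out how faithfully a linear system with bounded noise can represent what a minimization method learns about a function.

A variable metric method infers curvature from past function values and gradients. MITTER and TOLDALAGI [14] made this a filtering problem. The Hessian is the state, its variation is an unknown disturbance, and the two Taylor remainders of a step lie jointly in an ellipsoid. Set-membership estimation [2] then produces an update formula. Related estimators were studied by THOMAS [17] and by HENNIG and KIEFEL [6].

Every admissible function satisfies this model. The estimates can be called optimal for minimization only if a converse holds. Otherwise the filter may be guarding against disturbances that no function produces.

We prove the converse and find the exact order of its constant. Let $\mathcal S(L)$ be the set of values, gradients and Hessians on a finite set $X$ that come from functions whose Hessian is $L$-Lipschitz in the Frobenius norm. This is the norm in which the ellipsoid of [14] is written. Let $\mathcal M(L)$ be the set allowed by the model on all pairs of points. Then

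$$\mathcal S(L)\subset\mathcal M(L)\subset\mathcal S(C\sqrt d\,L), \tag{1.1}$$

where $d$ is the doubling dimension of $X$. The order $\sqrt d$ cannot be improved in general, even if only the gradients must be matched. It follows that a convex program of polynomial size estimates the Hessian within $O(\sqrt{\log N})$ of the minimax error, on any $N$ points and in any dimension.

The closest earlier results are extension theorems in the line of WHITNEY [20]. For Lipschitz gradients there are exact two-point conditions in every dimension (WELLS [19], LE GRUYER [12]), and such conditions underlie performance estimation [16]. Wells also showed that Whitney's theorem fails at higher order in Hilbert space. At higher order, CHANG [4] obtained extension operators for $C^m$ of norm $O(n^{5m/2})$ in coordinatewise norms. Constructive methods appear in [5] and [9]. RUBBENS et al. [15] found exact second-order conditions in one variable and list the multivariate case as open. We know of no earlier bound for our class that is independent of $n$.

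Whitney's construction cannot give such a bound, because it cuts off in Euclidean neighborhoods. Suppose $u(0)=1$, $u$ vanishes outside the unit ball, and its Hessian is $L$-Lipschitz in the Frobenius norm. Then $|\operatorname{tr}D^2u|\le\sqrt nL$, and the maximum principle gives $L\ge2\sqrt n$. We therefore replace Euclidean distance by a gauge built from the data.

Two other ingredients have precedents. Gaussian averaging is a familiar tool in Lipschitz extension [8], and doubling dimension enters that subject in [11]. Lemma 4.1 is a variable-coefficient form of the results of LASRY and LIONS [10] and ILMANEN [7]. Its proof compares an envelope with its translates, as in [1].

## 2. FILTERING MODEL FOR THE DATA

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line. Let $\mathcal F_L$ be the class of $C^2$ functions on $\mathbb R^n$ with

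$$\|D^2f(x)-D^2f(y)\|_F\le L|x-y|\quad\text{for all }x,y. \tag{2.1}$$

Let $X\subset\mathbb R^n$ have $N\ge2$ points. Its *doubling dimension* is the least $d\ge1$ such that, for every $r>0$, each subset of diameter at most $2r$ is covered by at most $2^d$ sets of diameter at most $r$. Counting points and comparing volumes give

$$d\le\min(\log_2N,\,4n). \tag{2.2}$$

A *state* assigns to each $x\in X$ a number $f_x$, a vector $g_x$ and a symmetric matrix $G_x$. Equivalently, it assigns the polynomial

$$P_x(z)=f_x+\langle g_x,z-x\rangle+\tfrac12\langle G_x(z-x),z-x\rangle .$$

A function *realizes* the state if $P_x$ is its second-order Taylor polynomial at each $x\in X$. Thus $\mathcal S(L)$ is the set of states realized in $\mathcal F_L$.

For $x\ne y$ and $s=y-x$, define the noise $(V,w,e)$ by the linear equations

$$\begin{aligned}G_y&=G_x+V,\\ g_y&=g_x+G_xs+\tfrac12Vs+w,\\ f_y&=P_x(y)+\tfrac16\langle Vs,s\rangle+\tfrac12\langle w,s\rangle+e.\end{aligned} \tag{2.3}$$

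The first two lines are the system of [14], whose observation noise is $\frac12Vs+w$. We have added the third line and the symmetry of $G_x$.

## 3. BOUNDS ON THE NOISE

Suppose $f\in\mathcal F_L$ realizes the state. Put $U(\theta)=\frac{d}{d\theta}D^2f(x+\theta s)$, so that $\|U(\theta)\|_F\le L|s|$ almost everywhere. Taylor's formula gives

$$V=\int_0^1U\,d\theta,\qquad w=\int_0^1(\tfrac12-\theta)Us\,d\theta,\qquad e=\int_0^1\tfrac12(\theta^2-\theta+\tfrac16)\langle Us,s\rangle\,d\theta .$$

The three kernels are orthogonal, with squared norms $1$, $1/12$ and $1/720$. Bessel's inequality proves the following.

**Proposition 3.1.** *Every state in $\mathcal S(L)$ satisfies, for all $x\neq y$,*

$$\|V\|_F^2+\frac{12|w|^2}{|s|^2}+\frac{720\,e^2}{|s|^4}\le L^2|s|^2. \tag{3.1}$$

Without the last term on the left, (3.1) is the ellipsoid whose support function is (2.13) of [14]. We define $\mathcal M(L)$ as the set of states satisfying (3.1) for all pairs. Exchanging $x$ and $y$ only changes the sign of $(V,w,e)$.

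By (2.3), a state in $\mathcal M(L)$ satisfies the following inequalities with $L_1=L_2=L$:

$$\begin{gathered}|P_x(y)-f_y|\le L_1|x-y|^3,\qquad|\nabla P_x(y)-g_y|\le L_1|x-y|^2,\\ \|G_x-G_y\|\le L_1|x-y|,\qquad\|G_x-G_y\|_F\le L_2|x-y|.\end{gathered} \tag{3.2}$$

## 4. SOLUTION OF THE REALIZATION PROBLEM

We now construct a function from any state satisfying (3.2). We first approximate the state at a single scale and then join the scales. Write

$$J(u;z)=|u(z)|+|\nabla u(z)|+\|D^2u(z)\| .$$

The first lemma supplies two derivatives at no cost in the dimension.

**Lemma 4.1.** *Let $(P_\alpha)$ be any nonempty family of polynomials of degree at most two, with Hessians $G_\alpha$. Let $r_\alpha(z)=(\tau_\alpha^2+|z-z_\alpha|^2)^{1/2}$, where $\tau_\alpha\ge1$ and $z_\alpha\in\mathbb R^n$. Suppose that for all $\alpha,\beta,z$,*

$$|P_\alpha(z)-P_\beta(z)|+\|G_\alpha-G_\beta\|\le K\big(r_\alpha(z)^{22}+r_\beta(z)^{22}\big).$$

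*Then there is a function $F$ with locally Lipschitz gradient such that*

$$J(F-P_\alpha;z)\le CK\,r_\alpha(z)^{24}$$

*for all $\alpha$, at every $z$ where $\nabla F$ is differentiable.*

*Proof.* We may take $K=1$. Put $W_\alpha=r_\alpha^{24}$, $\Omega_\alpha=r_\alpha^{22}\le W_\alpha$, and $\delta_hu=\frac12(u(\cdot+h)+u(\cdot-h))-u$. Differentiation gives, for $|h|\le1$,

$$24\,\Omega_\alpha I\preceq D^2W_\alpha\preceq C\Omega_\alpha I,\qquad|\delta_hW_\alpha|+\|D^2\delta_hW_\alpha\|\le C|h|^2\Omega_\alpha. \tag{4.1}$$

*Step 1: lower barriers.* Let $p_\alpha$ be smooth functions with

$$|p_\alpha-p_\beta|\le W_\alpha+W_\beta,\qquad\|D^2p_\alpha\|\le\Omega_\alpha. \tag{4.2}$$

Set $\varphi_\alpha=P_\alpha-4W_\alpha+p_\alpha$ and $S=\sup_\alpha\varphi_\alpha$. We claim that, for an absolute constant $B_0$ and every $\beta$,

$$S\le P_\beta+p_\beta+2W_\beta,\qquad S-P_\beta+B_0W_\beta\ \text{ is convex}. \tag{4.3}$$

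The first assertion follows from $\varphi_\alpha-\varphi_\beta\le6W_\beta-2W_\alpha$.

For the second, fix a ball of radius one. By the same inequality, any $\alpha$ with $W_\alpha>3W_\beta$ throughout the ball can be dropped from the supremum there. Each $r_\alpha$ varies by a factor of at most three on the ball. Hence the remaining indices satisfy $r_\alpha\le10r_\beta$ throughout it. For these indices,

$$D^2(\varphi_\alpha-P_\beta+B_0W_\beta)\succeq(24B_0-C)\,\Omega_\beta I\succeq0$$

when $B_0$ is large. So $S-P_\beta+B_0W_\beta$ is locally a supremum of convex functions, and the claim follows.

*Step 2: the envelope.* Put

$$Q_\alpha=P_\alpha-(B_0+1)W_\alpha,\qquad R_\alpha=P_\alpha+4W_\alpha .$$

Call $v$ *admissible* if, for every $\alpha$, $v\le R_\alpha$ and $v-Q_\alpha$ is convex. Step 1 with $p_\alpha=0$ gives an admissible function. The supremum $F$ of all admissible functions is admissible, and $|F-P_\alpha|\le4W_\alpha$.

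*Step 3: second differences.* Fix $0<|h|\le1$. Put $\theta=|h|^2/\kappa$ and $p_\alpha=-\delta_hQ_\alpha/\theta$. Since $\delta_hP_\alpha=\frac12\langle G_\alpha h,h\rangle$, the bounds (4.1) show that a small absolute $\kappa>0$ ensures both (4.2) and

$$|\delta_h(R_\alpha-Q_\alpha)|\le2\theta W_\alpha .$$

With the corresponding $S$ from Step 1, define

$$v=\frac{F+\delta_hF+\theta S}{1+\theta}.$$

We check that $v$ is admissible. The function $(1+\theta)(v-Q_\alpha)$ is the average of two translates of $F-Q_\alpha$, plus

$$\theta\big[(S-P_\alpha+B_0W_\alpha)+(W_\alpha-p_\alpha)\big].$$

All these terms are convex. Also $F+\delta_hF\le R_\alpha+\delta_hR_\alpha$, while (4.3) gives $\theta S\le\theta R_\alpha-\delta_hR_\alpha$. Thus $v\le R_\alpha$.

Consequently $v\le F$, which gives

$$\delta_hF\le\theta(F-S)\le\theta(R_\alpha-\varphi_\alpha)=8\theta W_\alpha+\delta_hQ_\alpha .$$

The convex function $F-Q_\alpha$ therefore satisfies $0\le\delta_h(F-Q_\alpha)\le C|h|^2W_\alpha$. It is locally semiconcave, so its gradient is locally Lipschitz. Moreover $\|D^2F-G_\alpha\|\le CW_\alpha$ wherever $\nabla F$ is differentiable. The gradient bound follows from the value and Hessian bounds on a unit ball. ∎

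We next normalize the state. Replace $X$ by $X\times\{0\}\subset\mathbb R^{2n}$, and $P_x(z)$ by $P_x(z)-\frac12\langle G_xz',z'\rangle$. This makes every Hessian traceless. It leaves $d$ and $L_1$ unchanged and multiplies $L_2$ by $\sqrt2$. A realization of the new state restricts to a realization of the old one.

Now divide the state by $L_1+\sqrt{2/d}\,L_2$. If this number is zero, all the $P_x$ coincide and there is nothing to prove. For the rest of the construction we may thus assume

$$L_1=1,\qquad L_2=\sqrt d,\qquad\operatorname{tr}G_x=0. \tag{4.4}$$

We continue to call the ambient dimension $n$.

Let $Z$ be a maximal subset of $X$ whose points are at mutual distance at least one. Iterating the doubling property gives

$$\#\{x\in Z:|x-y|\le R\}\le(4R)^d\qquad(y\in X,\ R\ge1). \tag{4.5}$$

For $x\in Z$ and $y\in X$, abbreviate

$$a=1+|x-y|,\qquad\Delta=P_x-P_y,\qquad H=G_x-G_y .$$

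Our substitute for the distance from $z$ to $y$ is

$$T(z,y)=\max_{x\in Z}\max\left\{\frac{|\langle z-y,x-y\rangle|}{a^{3/2}},\ \frac{|H(z-y)|}{a^{3/2}},\ \frac{|\Delta(z)-\Delta(y)|}{a^{5/2}}\right\}. \tag{4.6}$$

Put $t=1+T$. From (3.2) and (4.4),

$$|\Delta(z)|\le t(z,y)a^3,\quad|\nabla\Delta(z)|\le t(z,y)a^2,\quad\|H\|\le a,\quad\|H\|_F\le\sqrt d\,a. \tag{4.7}$$

Let $\pi z$ denote a point of $Z$ nearest to $z$ in Euclidean distance.

**Lemma 4.2.** *For $y\in X$, $c\in Z$ and $z,v\in\mathbb R^n$:*

(a) $t(z+v,y)\le(1+|v|)^2\,t(z,y)$;

(b) $t(z,c)+J(P_c-P_y;z)\le C(1+|c-y|)^3\,t(z,y)$;

(c) $t(z,\pi z)+J(P_{\pi z}-P_y;z)\le C\,t(z,y)^7$.

*Proof.* (a) Moving from $z$ to $z+v$ changes the first two ratios in (4.6) by at most $|v|$. By (4.7), it changes the third by at most $t(z,y)|v|+|v|^2/2$.

(b) The bound on $J$ is (4.7). Put $b=1+|c-y|$. For $x\in Z$ put $a'=1+|x-c|$, so that $a\le a'b$ and $b\le a'b$.

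Consider the three expressions inside the absolute values in (4.6). Each one for the pair $(x,c)$ equals the one for $(x,y)$, minus the one for $(c,y)$, plus a remainder. The remainders are

$$\langle y-c,x-c\rangle,\qquad(G_x-G_c)(y-c),\qquad(P_x-P_c)(y)-(P_x-P_c)(c).$$

They are bounded by $a'b$, $a'b$ and $2a'^2b^2$ respectively. Hence $T(z,c)\le2b^{5/2}T(z,y)+2b^2$.

(c) Let $c=\pi z$, and choose $x\in Z$ with $|x-y|\le1$. From $|z-c|\le|z-x|$ we get

$$|c-y|^2\le1+2\langle z-y,c-y\rangle-2\langle z-y,x-y\rangle\le C\,t(z,y)\,b^{3/2}.$$

Thus $b\le Ct(z,y)^2$, and (b) applies. ∎

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and put $\sigma=d^{-1/2}$. The vector $\sigma\xi$ may be very long, but it is short in our gauge. For fixed $y$, let

$$M=\max_{x\in Z}\ \sigma|\langle\xi,x-y\rangle|/a^{3/2}.$$

**Lemma 4.3.** *For $p\ge1$ there is a constant $C_p$, depending only on $p$, such that*

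$$\mathbb EM^p\le C_p,\qquad\mathbb E\,t(z+\sigma\xi,y)^p\le C_p\,t(z,y)^p .$$

*Moreover, $t(z,y)\le\mathbb E\,t(z+\sigma\xi,y)$.*

*Proof.* We use three standard Gaussian bounds [3, Chapters 2 and 5]. For a fixed vector $v$ and a fixed traceless symmetric $H$, each holds with probability at least $1-2e^{-u}$:

$$|\langle v,\xi\rangle|\le|v|\sqrt{2u},\qquad|H\xi|\le\|H\|_F+\|H\|\sqrt{2u},\qquad|\langle H\xi,\xi\rangle|\le2\|H\|_F\sqrt u+2\|H\|u .$$

Fix $\mu\ge2$. For each $x\in Z$ apply these with $u=\mu da$, taking $v=x-y$ and $v=\nabla\Delta(z)$. By (4.5), the total probability of failure is at most

$$C\sum_{j\ge1}(4j)^de^{-\mu dj}\le C\sum_{j\ge1}(4e^{-\mu})^{dj}\le Ce^{-\mu}.$$

Outside this event, (4.7) gives, for every $x\in Z$,

$$\sigma|\langle\xi,x-y\rangle|+\sigma|H\xi|\le C\mu a^{3/2},$$

$$\sigma|\langle\nabla\Delta(z),\xi\rangle|+\sigma^2|\langle H\xi,\xi\rangle|\le C\mu\,t(z,y)\,a^{5/2}.$$

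So $M\le C\mu$ and $t(z+\sigma\xi,y)\le C\mu\,t(z,y)$. Integrating the tails gives the moment bounds.

The expressions inside the absolute values in (4.6) are harmonic polynomials in $z$. Gaussian averaging leaves them unchanged, so the last assertion is Jensen's inequality. ∎

For smooth $u$, define

$$[u]_z=J(u;z)+d^{-1/2}\Big(\|D^2u(z)\|_F+\max_{|h|=1}\|\partial_hD^2u(z)\|_F\Big).$$

The product rule gives

$$[uv]_z\le C[u]_z[v]_z. \tag{4.8}$$

Indeed, each term of $\partial_hD^2(uv)$ is either a scalar times a matrix already controlled in the Frobenius norm, or a matrix of rank one.

Suppose $u_0$ has a locally Lipschitz gradient and $J(u_0;\cdot)$ has polynomial growth. Then $u(z)=\mathbb Eu_0(z+\sigma\xi)$ is smooth, and differentiating the Gaussian density gives

$$D^2u(z)=\sigma^{-1}\mathbb E\big[\nabla u_0(z+\sigma\xi)\,\xi^T\big],\qquad\partial_hD^2u(z)=\sigma^{-1}\mathbb E\big[D^2u_0(z+\sigma\xi)h\,\xi^T\big].$$

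For any random vector $Y$, Bessel's inequality gives $\|\mathbb E[Y\xi^T]\|_F^2\le\mathbb E|Y|^2$. Therefore

$$[u]_z\le C\big(\mathbb E\,J(u_0;z+\sigma\xi)^2\big)^{1/2}. \tag{4.9}$$

**Lemma 4.4.** *There is a smooth function $F^*$ such that $[F^*-P_y]_z\le C\,t(z,y)^{168}$ for all $y\in X$ and all $z$.*

*Proof.* Apply Lemma 4.1 with one index for each $\zeta\in\mathbb R^n$. Its polynomial is $P_{\pi\zeta}$, its centre is $\zeta$, and $\tau_\zeta=t(\zeta,\pi\zeta)$. By Lemma 4.2(a) and (c),

$$J(P_{\pi z}-P_{\pi\zeta};z)\le C\big(\tau_\zeta(1+|z-\zeta|)^2\big)^7\le Cr_\zeta(z)^{21}.$$

The hypothesis of Lemma 4.1 follows by the triangle inequality.

Evaluate its conclusion at $z=\zeta$ and use Lemma 4.2(c) again. The resulting function $F$ satisfies

$$J(F-P_y;\zeta)\le C\,t(\zeta,y)^{168}\quad\text{for almost every }\zeta .$$

Set $F^*(z)=\mathbb EF(z+\sigma\xi)$. Since $P_y$ is harmonic, $F^*-P_y$ is the Gaussian average of $F-P_y$. Now apply (4.9) and Lemma 4.3. ∎

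It remains to find a cutoff adapted to the gauge. Put $m(z)=\min_{y\in X}T(z,y)$.

**Lemma 4.5.** *There are an absolute constant $K_0>1$ and a smooth function $\chi$ such that $\chi=1$ where $m\le1$, $\chi=0$ where $m\ge K_0$, and $[\chi]_z\le C$ everywhere.*

*Proof.* By Lemma 4.2(a), the function $\ell=\log(1+m)$ is 2-Lipschitz. Apply Lemma 4.1 to the constant polynomials $\ell(\zeta)$, with centres $\zeta$ and $\tau_\zeta=1$. This gives $\ell_0$ with

$$|\ell_0-\ell|+|\nabla\ell_0|+\|D^2\ell_0\|\le C\quad\text{almost everywhere}.$$

Put $\rho(z)=\mathbb E\ell_0(z+\sigma\xi)$ and $\lambda(z)=\mathbb E\ell(z+\sigma\xi)\ge0$. Then $|\rho-\lambda|\le C$. The formulas preceding (4.9) give $[\rho-\rho(z)]_z\le C$.

We claim that

$$\lambda(z)\le\ell(z)+C,\qquad\ell(z)\le49\lambda(z)+C. \tag{4.10}$$

The first inequality follows from Lemma 4.3 and the concavity of the logarithm.

For the second, put

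$$y=\pi z,\quad\zeta=z+\sigma\xi,\quad c=\pi\zeta,\quad b=1+|c-y|,\quad\tau=t(\zeta,c).$$

Lemma 4.2(c) gives $\tau\le Ce^{7\ell(\zeta)}$. Since $|z-y|\le|z-c|$ and both $y$ and $c$ lie in $Z$,

$$\tfrac12|c-y|^2\le\langle z-c,y-c\rangle=\langle\zeta-c,y-c\rangle+\sigma\langle\xi,c-y\rangle\le(\tau+M)b^{3/2}.$$

Thus $b\le C(\tau+M)^2$. Lemma 4.2(b), with the roles of $c$ and $y$ exchanged, gives $t(\zeta,y)\le C(\tau+M)^7$. By Lemma 4.3,

$$e^{\ell(z)}\le t(z,y)\le\mathbb E\,t(\zeta,y)\le C\,\mathbb Ee^{49\ell(\zeta)}\le Ce^{49\lambda(z)}.$$

The last step is Gaussian concentration: a $\Lambda$-Lipschitz function $\phi$ satisfies $\mathbb Ee^{\phi(\xi)-\mathbb E\phi(\xi)}\le e^{\Lambda^2/2}$ [3, Theorem 5.5]. This proves (4.10).

Hence there are absolute constants $C_1$ and $K_0>1$ such that $\rho\le C_1$ where $m\le1$, and $\rho\ge C_1+1$ where $m\ge K_0$. Let $\psi$ be a fixed smooth function equal to one on $(-\infty,C_1]$ and to zero on $[C_1+1,\infty)$. Take $\chi=\psi(\rho)$. The chain rule gives $[\chi]_z\le C$. ∎

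We can now prove the main result.

**Theorem 4.6.** *Let $X\subset\mathbb R^n$ be finite, with doubling dimension $d$. Let a state satisfy (3.2) for all pairs. Then there is a $C^\infty$ function $F$ which equals $P_x$ near each $x\in X$ and satisfies*

$$\|D^2F(z)-D^2F(z')\|_F\le C\big(L_2+\sqrt d\,L_1\big)|z-z'|\quad\text{for all }z,z'.$$

*In particular, (1.1) holds.*

*Proof.* Assume (4.4). Choose maximal $2^j$-separated subsets $Z_j\subset X$, $j\in\mathbb Z$, with $Z_{j+1}\subset Z_j$. This is done by starting with one point at a large scale and enlarging the set successively.

For $r=2^j$, apply the preceding lemmas to the set $X/r$, the subset $Z_j/r$ and the polynomials $r^{-3}P_x(r\,\cdot)$. These again satisfy (4.4). Scaling back gives functions $T_j$, $m_j$, $F_j$ and $\chi_j$.

Explicitly, $T_j$ is (4.6) with $Z_j$ in place of $Z$, and with each denominator $a^p$ replaced by $r^{1/2}(r+|x-y|)^p$. Therefore

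$$T_j(z,y)\le2^{-(j-i)/2}\,T_i(z,y)\qquad(j\ge i). \tag{4.11}$$

Choose $j_0$ so small that $Z_{j_0}=X$ and the open sets

$$U_y=\{z:T_{j_0}(z,y)<K_0+1\}$$

are pairwise disjoint. This is possible because a common point of $U_y$ and $U_{y'}$ would give, with $r=2^{j_0}$,

$$|y-y'|^2=\langle z-y,y'-y\rangle+\langle z-y',y-y'\rangle\le2(K_0+1)\,r^{1/2}(r+|y-y'|)^{3/2}.$$

For $y\ne y'$ this fails when $r$ is small.

Redefine $F_{j_0}$ to be $P_y$ on $U_y$. The support of $\chi_{j_0}$ lies in the union of these sets. Put $\chi_{j_0-1}=0$ and

$$F=\sum_{j\ge j_0}(\chi_j-\chi_{j-1})F_j .$$

By (4.11) the sum is locally finite and its coefficients add up to one. So $F$ is smooth. Near $y\in X$ we have $\chi_j=1$ for all $j\ge j_0$, and hence $F=P_y$.

Fix $z$. Let $i\ge j_0$ be the least index with $m_i(z)\le K_0$, and let $y$ attain $m_i(z)$. Let $k$ be an absolute integer with $2^{-k/2}K_0<1$. Near $z$ we have $\chi_j=0$ for $j_0-1\le j<i$ and $\chi_j=1$ for $j\ge i+k$. Thus, near $z$,

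$$F-P_y=\sum_{j=i}^{i+k}(\chi_j-\chi_{j-1})(F_j-P_y).$$

For these $j$, (4.11) gives $T_j(z,y)\le K_0$. If $j=j_0$ occurs, its term vanishes near $z$. To each other term apply Lemmas 4.4 and 4.5 and (4.8), after rescaling by $2^j$. The rescaling $u\mapsto r^{-3}u(r\,\cdot)$ preserves third derivatives, so

$$\|\partial_hD^2F(z)\|_F\le C\sqrt d\qquad(|h|=1).$$

Integrate along segments and undo the normalization. Finally, (1.1) follows from Proposition 3.1 and (3.2). ∎

## 5. CONSEQUENCES FOR ESTIMATION AND FUNCTION MINIMIZATION

We first show that the factor in (1.1) has the right order. The argument uses LINDEBERG's replacement method [13].

**Proposition 5.1.** *For each integer $k\ge1$ there are a set of $(k+1)2^{k+1}$ points in $\mathbb R^{k+1}$ and a state in $\mathcal M(28)$ with the following property. If a function has the prescribed gradients and its Hessian is $\Lambda$-Lipschitz, even in the spectral norm, then $\Lambda\ge\sqrt k/5$.*

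*Proof.* Let

$$A=k^{-1/2}\{0,2\}^k,\qquad B=k^{-1/2}\{1,3\}^k,\qquad I=\{0,1/k,\dots,1\}.$$

The distance from $A$ to $B$ is at least one. In coordinates $(\theta,z)$, assign the polynomial $0$ to the points of $I\times A$ and the polynomial $\theta$ to those of $I\times B$.

Pairs of the same kind have zero noise. Mixed pairs have $|s|\ge1$, $V=0$, $|w|=1$ and $|e|\le1$. So (3.1) holds with $L=28$.

Let $f$ have these gradients, and put $\Phi(z)=f(1,z)-f(0,z)$. The trapezoidal rule applied to $\partial_\theta f$ gives

$$|\Phi|\le\frac{\Lambda}{12k^2}\ \text{ on }A,\qquad|\Phi-1|\le\frac{\Lambda}{12k^2}\ \text{ on }B .$$

Let $\eta$ have independent coordinates equal to $0$ and $2$ with probabilities $\frac14$ and $\frac34$. Let $\eta'$ have independent coordinates equal to $1$ and $3$ with probabilities $\frac34$ and $\frac14$. The two coordinate laws have the same first two moments. Their third moments are $6$ and $15/2$.

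The Hessian of $\Phi$ is $2\Lambda$-Lipschitz. Replace the coordinates one at a time, expanding $\Phi$ to second order in each. This gives

$$\big|\mathbb E\Phi(\eta/\sqrt k)-\mathbb E\Phi(\eta'/\sqrt k)\big|\le k\cdot\frac{2\Lambda}{6}\cdot\frac{27}{2}\,k^{-3/2}=\frac{9\Lambda}{2\sqrt k}.$$

Hence $1\le\Lambda/(6k^2)+9\Lambda/(2\sqrt k)\le5\Lambda/\sqrt k$. ∎

**Theorem 5.2.** *For $N\ge2$, let $K(n,N)$ be the infimum of the numbers $K$ such that $\mathcal M(L)\subset\mathcal S(KL)$ on every set of at most $N$ points in $\mathbb R^n$. Then*

$$C^{-1}\sqrt{\min(n,\log N)}\le K(n,N)\le C\sqrt{\min(n,\log N)} .$$

*Proof.* The upper bound follows from Theorem 4.6 and (2.2).

For the lower bound, use Proposition 5.1 in a subspace, with $k=\min(n-1,\lfloor\frac13\log_2N\rfloor)$. If $k=0$, it is enough that $K(n,N)\ge1$. This is seen from the state of $Lx_1^3/6$ at two points of the first axis. ∎

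The set in Proposition 5.1 has $d\le4(k+1)$, so the order $\sqrt d$ is also sharp.

Conditions on a bounded number of points cannot remove the loss. By Theorem 4.6, any $q\ge2$ points of that example are realized with constant $C\sqrt{\log q}$. Thus every system of necessary conditions involving at most $q$ points at a time loses a factor of at least $C^{-1}\sqrt{k/\log q}$ on it.

We return to estimation. Suppose that the gradients of an unknown $f\in\mathcal F_L$ are observed on $X$, with or without its values. Measure the error by any seminorm $\nu$ on states, for example a norm of the Hessian at the last iterate. Let $R$ be the infimum, over all deterministic estimators, of the worst-case error on $\mathcal F_L$ for this set $X$.

**Proposition 5.3.** *Every state in $\mathcal M(L)$ that agrees with the observations has error at most $C\sqrt d\,R$.*

*Proof.* We use the standard argument of optimal recovery [18]. The difference between the estimate and the true state lies in $\mathcal M(2L)$ and has zero observations. By Theorem 4.6 it is realized by some $u\in\mathcal F_{KL}$, with $K=C\sqrt d$.

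The functions $\pm u/K$ belong to $\mathcal F_L$ and give identical observations. Any estimator errs by at least $\nu(u)/K$ on one of them. Hence $\nu(u)\le KR$. ∎

Finding such a state is a feasibility problem with $N(N-1)/2$ second-order cone constraints and $O(Nn^2)$ unknowns.

Theorem 4.6 also applies to adaptive methods. Suppose a deterministic method makes $N\geq2$ queries for values, gradients or Hessians, and the answers are consistent with $\mathcal M(L)$. Then the same run occurs on an actual function with constant $CL\sqrt{\min(n,\log N)}$. So any guarantee about the queried data that holds on this larger class already follows from the two-point inequalities (3.1).

The filter of [14] uses consecutive pairs only. This can lose an arbitrary factor when the path returns close to an earlier point. On a rapidly convergent path it loses only a constant.

**Theorem 5.4.** *Let $x_1,\dots,x_N$ be distinct points, with steps $s_k=x_{k+1}-x_k$, such that*

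$$\sum_{k=i}^{j-1}|s_k|\le\Gamma|x_j-x_i|\qquad(i<j). \tag{5.1}$$

*Let vectors $g_k$ and symmetric matrices $G_k$ satisfy (3.1), without the term in $e$, for consecutive pairs. Then they are the gradients and Hessians of a function in $\mathcal F_{L'}$, where*

$$L'=C\Gamma^3\sqrt{\log(2\Gamma+1)}\;L .$$

*In particular, $L'=CL$ if $|x_{k+1}-x^*|\le\frac12|x_k-x^*|$ for some $x^*$ and all $k$.*

*Proof.* Choose the values $f_k$ successively so that $e=0$ on consecutive pairs. Then (3.2) holds for those pairs.

Fix $i<j$, and let $l$ be the left side of (5.1). For $i\le k<j$, expand $P_{k+1}-P_k$ about $x_k$. At either $x_i$ or $x_j$, its value is at most $3L|s_k|l^2$ in modulus and its gradient has norm at most $2L|s_k|l$. Its Hessian has Frobenius norm at most $L|s_k|$. Summing over $k$ gives (3.2) for all pairs, with $L_1=L_2=3\Gamma^3L$.

A subset of diameter at most $2r$ lies on a part of the path of length at most $2\Gamma r$. Splitting that part by arclength shows that $2^d\le2\Gamma+1$. Theorem 4.6 now gives the first assertion.

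If the error is at least halved at each step, then $l\le3|x_i-x^*|$ and $|x_j-x_i|\ge\frac12|x_i-x^*|$. So we may take $\Gamma=6$. ∎

The proof of Proposition 5.3 now applies to gradient observations along such error-halving sequences. Every symmetric Hessian estimate consistent with the consecutive model is minimax up to an absolute constant, independently of $n$ and $N$. This statement concerns the exact feasible set of that model. We make no such claim for the outer ellipsoids propagated by the recursion in [14].

Two limitations remain. First, the realizing function need not be convex. Second, the sharp dependence on $N$ is proved for the Frobenius class. For data controlled only in the spectral norm, Theorem 4.6 gives the factor $C(\sqrt d+L_2/L_1)$. This is $O(\sqrt d)$ when the differences $G_x-G_y$ have rank $O(d)$, and it is always $O(\sqrt n)$. We have not determined whether $\sqrt d$ suffices for the spectral norm in general.
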